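# Escaping Saddles without Noise: Dimension-Free Convergence through Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized gradient descent avoids strict saddles almost surely, but this guarantee has no time bound, and the general quantitative results add noise to the iterates. We study noiseless gradient flow near saddles at which a constant fraction of the directions are unstable. We prove that, with overwhelming probability, the flow travels a macroscopic length from any such point in a time independent of the dimension. We also show that travel cannot in general be replaced by decrease of the objective. We then settle dimension-free convergence for asymmetric matrix factorization with rank proportional to the dimension. For every target of bounded operator norm, gradient flow from a standard Gaussian initialization comes within $\varepsilon$ of the optimal normalized loss in a time that depends neither on the dimension nor on the spectrum of the target. The same holds for gradient descent with a dimension-independent step size. No small initialization, balancing, overparameterization or spectral gap is needed.

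## 1 Introduction

Gradient descent from a random starting point is the default method for nonconvex learning problems. It almost surely avoids *strict saddles* (Lee et al., 2019), yet it can take exponential time to pass them (Du et al., 2017). Repeated perturbations remove this obstruction (Jin et al., 2017). Without them, time bounds have required detailed control of the trajectory, one problem at a time.

The gap is visible already for matrix factorization, that is, for training a two-layer linear network on white inputs:

$$\mathcal R(U,V)=\tfrac12\|Y-UV^\top\|_F^2,\qquad U\in\mathbb R^{d_1\times n},\quad V\in\mathbb R^{d_2\times n}.\tag{1}$$

Suppose that $d_1,d_2,n$ are comparable and that the initial weights have the usual variance, of order $1/n$. In each fixed dimension the flow eventually finds the best rank-$n$ approximation of $Y$. This does not exclude a plateau whose duration diverges with the dimension, in which case the high-dimensional limit of the dynamics would never learn the target. To our knowledge, no existing result rules this out for general $Y$.

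In this work we rule it out, by bounding the volume of the set of trajectories that linger near saddles. We make three contributions:

1. We prove a dimension-free volume bound for general smooth objectives **(Proposition 4.1)**. It shows that negative curvature in a constant fraction of the directions forces the noiseless flow to travel **(Proposition 4.2)**.

2. We show that such curvature does not, by itself, force the objective to decrease **(Proposition 4.3)**.

3. We prove that gradient flow on (1) reaches a near-optimal loss in a time independent of the dimension and of the spectrum of $Y$ **(Proposition 4.4)**, and extend this to gradient descent **(Proposition 5.1)**. The additional ingredient is a Lyapunov function other than the loss: the nuclear norm of the residual.

## 2 Related work

**Avoiding saddle points.** Lee et al. (2019) obtain almost sure avoidance from the stable manifold theorem. Du et al. (2017) and Zuo (2020) give exponential lower bounds, in which a direction contracts for a long time before becoming unstable. Our counterexample uses the same mechanism. Jin et al. (2017) show that the points that remain stuck after a fresh perturbation form a thin set, and Sellke (2024) exploits a constant fraction of unstable directions to obtain dimension-free bounds for Langevin dynamics. Both arguments need noise. Noiseless bounds are known for particular problems, such as phase retrieval (Chen et al., 2019). The idea of comparing volume growth with the number of distinguishable orbits comes from smooth ergodic theory (Pesin, 1977; Yomdin, 1987), where the dimension is fixed and time tends to infinity. We need a finite-time comparison that is uniform in the dimension.

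**Gradient methods for matrix factorization.** Baldi and Hornik (1989) described the critical points, and Bah et al. (2022) proved convergence from almost every initialization, without a rate. Du et al. (2018) proved convergence from small initialization, with a rate in rank one. The polynomial bounds of Ye and Du (2021) and Jiang et al. (2023) require small initialization and depend on the spectrum of the target. Ward and Kolda (2023) initialize one factor in the column space of the target, and Min et al. (2021) use overparameterization. Chen et al. (2023) treat large initialization for symmetric factorization. When $U^\top U-V^\top V$ is a multiple of the identity, the flow reduces to a solvable Riccati equation (Fukumizu, 1998; Tarmoun et al., 2021). At a standard initialization this matrix is conserved, of order one, and far from scalar.

## 3 From negative curvature to volume growth

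We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. The positive part of a symmetric matrix $H$ is $H_+$.

Let $f\in C^3(\mathbb R^N)$ and consider $\dot x_t=-\nabla f(x_t)$. We scale so that typical points have norm of order $\sqrt N$ and $f$ is of order $N$. Fix a closed convex set $\Omega$ and constants $K\ge1$, $D\ge0$. We assume the following.

- **(A)** $\|\nabla^2f(x)\|\le K$ on $\Omega$.
- **(B)** The seminorm $p(v)=\sup_{x\in\Omega}\|\nabla^3f(x)[v]\|$ satisfies $\mathbb E\,p(g)\le K$ for a standard Gaussian vector $g$.
- **(C)** The initial point $x_0$ has a density bounded by $e^{DN}$.

Assumption (B) says that a Gaussian displacement changes the Hessian by a bounded amount. It holds for (1) because a Gaussian matrix has a much smaller operator norm than Frobenius norm.

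**Definition 3.1 (Confinement).** A trajectory is *confined up to time $T$* if $|x_0|\le K\sqrt N$, $x_t\in\Omega$ on $[0,T]$, and $f(x_0)-f(x_T)\le KN$.

Put $H_t=-\nabla^2f(x_t)$, so that positive eigenvalues of $H_t$ are unstable directions. We measure negative curvature by

$$\nu_t=\tfrac1N\operatorname{Tr}(H_t)_+ .$$

Let $J_{s,t}$ be the Jacobian of the flow from time $s$ to time $t$, so that $\partial_tJ_{s,t}=H_tJ_{s,t}$. To a window $[t_0,t_0+L]$, with integers $t_0\ge0$ and $L\ge1$, we associate

$$\Gamma=\int_{t_0}^{t_0+L}\operatorname{Tr}(H_t)_+\,dt,\qquad \Lambda=\sum_{i=1}^N\log^+\sigma_i(J_{t_0,t_0+L}).$$

Here $\Gamma$ is the expansion *available* along the trajectory, and $\Lambda$ is the expansion *realized* by a single subspace carried by the flow. We always have $0\le\Lambda\le\Gamma\le KNL$. The defect $\Gamma-\Lambda$ is large when stable and unstable directions exchange roles.

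## 4 Escape from saddles and convergence of the dynamics

### 4.1 Characterizing the trajectories that linger near saddles

In this subsection $C$ depends only on $K$. The first result says that a typical confined trajectory cannot realize nearly all of a large available expansion.

**Proposition 4.1 (Volume bound).** *Assume (A)–(C) and fix a window. Outside an event of probability at most $e^{-N\sqrt L}$, if the trajectory is confined up to time $t_0+L$, then*

$$\Gamma\le13(\Gamma-\Lambda)+CN\big(D+t_0+L^{39/40}\big).\tag{2}$$

No spectral gap of the Hessian is assumed. The defect can always be bounded by the length of the path, which gives an escape theorem.

**Proposition 4.2 (Escape).** *Let $\ell=N^{-1/2}\int_{t_0}^{t_0+L}|\dot x_t|\,dt$. Under the same assumptions, every confined trajectory satisfying (2) also satisfies*

$$\sup_{t_0\le t\le t_0+L}\nu_t\le C\Big(\ell+\frac{D+t_0}{L}+L^{-1/40}\Big).$$

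Thus a confined trajectory with $\nu_{t_0}\ge\varepsilon$ travels a length of order $\varepsilon\sqrt N$ within time $O((D+t_0)/\varepsilon+\varepsilon^{-40})$. It may, however, travel so slowly that the objective barely changes.

**Proposition 4.3 (Travel without descent).** *There is an absolute constant $K$ with the following property. For all $a\ge1$ and $\varepsilon>0$, there are an integer $t_0\ge a$ and, for each $N=3k+1$, a function satisfying (A) and (B), such that the following holds with probability tending to one as $N\to\infty$. The flow from a standard Gaussian point is confined up to time $(1+a)t_0$, and on $[t_0,(1+a)t_0]$ it has $\nu_t\ge1/8$ while $f$ decreases by at most $\varepsilon N$.*

To prove descent for a given objective, we must therefore use its structure to bound the defect.

**Sketch of proofs.** Full proofs are in Appendix C. Confined paths move slowly on average, so few balls cover them at a coarse scale. We refine this cover at scales $r,r^{5/4},\ldots$. Inside one ball, differences of paths nearly solve the linearized equation, and (B) makes the nonlinear remainder cheap to encode. Refinement then costs $N$ parameters for the exact solutions of the linearized equation, and one more for each small singular value of that equation. A determinant inequality bounds the total cost of the latter by a multiple of $\Gamma-\Lambda$. At the finest scale, the starting points of each piece lie in an ellipsoid whose volume is reduced by the factor $e^{-\Lambda}$.

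### 4.2 Characterizing convergence for matrix factorization

Let $m=d_1+d_2$ and $W=\binom UV\in\mathbb R^{m\times n}$. With $E=Y-UV^\top$, the gradient flow of (1) is

$$\dot U=EV,\qquad\dot V=E^\top U.\tag{3}$$

The optimal value is $\mathcal R^\star=\frac12\sum_{j>n}\sigma_j(Y)^2$.

**Proposition 4.4 (Dimension-free convergence).** *For every $B\ge1$ there is $C=C(B)$ such that the following holds. Suppose that $\|Y\|\le B$, that $B^{-1}\le n/m\le B$, and that $\sqrt n\,W_0$ has a density bounded by $e^{Dmn}$. For $0<\varepsilon\le1/2$, let*

$$T=(1+D)\exp(C\varepsilon^{-17}).$$

*Then, with probability at least $1-e^{-mn}-\mathbb P(\|W_0\|>B)$,*

$$\mathcal R(W_t)\le\mathcal R^\star+\varepsilon n\qquad\text{for all }t\ge T.$$

For example, let $W_0=\bar W+\sigma G/\sqrt n$, where $\bar W$ is deterministic and $G$ has independent standard Gaussian entries. We may take $D=\log^+(1/\sigma)$, and $\|W_0\|\le\|\bar W\|+\sigma(\sqrt{m/n}+3)$ with probability at least $1-e^{-n}$. The result therefore covers standard initialization, small initialization, and any bounded starting point perturbed once. The linear dependence on $D$ is necessary, since growing from scale $\sigma$ takes time of order $\log(1/\sigma)$.

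In particular, for standard initialization and any bounded sequence of targets, the normalized excess loss tends to zero when the dimension tends to infinity *before* time does.

**Sketch of proof.** The nuclear norm $\|E\|_*$ decreases along (3). Its dissipation controls the total variation of $U^\top U$ and $V^\top V$, as well as the overlap between $W$ and the large singular directions of $E$. On a window where $\|E\|_*$ drops little, the unstable part of the Hessian therefore changes mainly by a rotation, which a subspace carried by the flow can follow. This makes $\Gamma-\Lambda$ small. If the loss is still suboptimal, then $\Gamma$ is of order $NL$, contradicting (2). Hence $\|E\|_*/n$ drops by a fixed amount in every window until the loss is near-optimal.

## 5 Discretizing the flow

The vector field in (3) is Lipschitz in operator norm on bounded sets, uniformly in the dimension. The guarantee therefore passes to the iteration $W^{(k+1)}=W^{(k)}-h\nabla\mathcal R(W^{(k)})$, started at $W_0$.

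**Proposition 5.1 (Gradient descent).** *There is $C'=C'(B)$ such that, in the setting of Proposition 4.4 and with the same probability, every step size $0<h\le\varepsilon e^{-C'T}$ gives $\mathcal R(W^{(k)})\le\mathcal R^\star+2\varepsilon n$ at $k=\lceil T/h\rceil$.*

## 6 Conclusions

We have shown that the randomness of the initialization suffices, uniformly in the dimension, to make gradient flow travel from saddles with many unstable directions. For matrix factorization this yields global convergence in dimension-free time for every bounded target.

**Limitations.** The escape time in Proposition 4.2 is polynomial in $1/\varepsilon$, but the convergence time in Proposition 4.4 is exponential in a power of $1/\varepsilon$, because successive windows grow geometrically. Our discretization costs one further exponential. The rank must be proportional to the dimension, and the error is measured after division by $n$.

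**Future work.** A polynomial convergence time would require showing that unstable directions persist from one saddle to the next. Bounds on the defect for deeper networks or non-white inputs would extend the method to those problems.

# Appendix

Constants $c,C>0$ may change from line to line. They depend only on $K$ in the general results, and only on $B$ in the results on factorization.

## A Preliminaries

**Gaussian estimates** (see Vershynin, 2018). Sudakov's inequality states that a bounded set $S$ in Euclidean space is covered by $\exp(Cw^2/a^2)$ balls of radius $a$, where $w=\mathbb E\sup_{s\in S}\langle g,s\rangle$ is its Gaussian width.

For a seminorm $q$ and a square matrix $A$, Jensen's inequality gives $\mathbb Eq(Ag)\le\|A\|\,\mathbb Eq(g)$. The Lipschitz constant of $q$ is at most $\sqrt{\pi/2}\,\mathbb Eq(g)$. Gaussian concentration therefore gives, for seminorms $q,q_1,\dots,q_L$ with $L\ge2$,

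$$\mathbb Eq(g)^2\le C(\mathbb Eq(g))^2,\qquad \mathbb E\max_{s\le L}q_s(g_s)\le C\sqrt{\log L}\,\max_s\mathbb Eq_s(g).\tag{4}$$

**Subspaces carried by the flow.** For a subspace $F$, let $\Pi_t$ be the orthogonal projection onto $J_{t_0,t}F$, and write $\Pi^\perp=I-\Pi$. Differentiation gives the double-bracket equation (cf. Brockett, 1991) $\dot\Pi=\Pi^\perp H\Pi+\Pi H\Pi^\perp$. Hence, for symmetric $A$,

$$\operatorname{Tr}(A\dot\Pi)=\langle[A,\Pi],[H,\Pi]\rangle.\tag{5}$$

The logarithm of the volume expansion on $F$ has derivative $\operatorname{Tr}(H_t\Pi_t)$. The largest expansion of a $k$-dimensional subspace is the product of the top $k$ singular values, so

$$\Lambda=\max_F\int_{t_0}^{t_0+L}\operatorname{Tr}(H_t\Pi_t)\,dt\le\Gamma.\tag{6}$$

**Matrix functions** (see Bhatia, 1997). The map $A\mapsto\operatorname{Tr}A_+$ is 1-Lipschitz in nuclear norm. For smooth $\varphi$, the derivative $\mathrm D\varphi(A)$ acts, in an eigenbasis of $A$, by entrywise multiplication with the divided differences of $\varphi$. Fourier inversion and Duhamel's formula give

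$$\|\mathrm D\varphi(A)[R]\|_*\le C\big(\|\tilde\varphi'\|_{L^2}+\|\tilde\varphi''\|_{L^2}\big)\|R\|_*\tag{7}$$

for any smooth, compactly supported $\tilde\varphi$ equal to $\varphi$ near the spectrum of $A$.

## B General proof strategy and key results

### B.1 Covering the set of paths

Represent a confined trajectory by its *path* $\xi=(x_{t_0},x_{t_0+1},\dots,x_{t_0+L})$, and measure diameters in the norm $|\xi|_L=|\xi|/\sqrt{NL}$. With $A_s=J_{t_0+s,t_0+s+1}$, the linearized equation along $\xi$ is

$$\mathcal D_\xi:\mathbb R^{N(L+1)}\to\mathbb R^{NL},\qquad(\mathcal D_\xi u)_s=u_{s+1}-A_su_s\quad(0\le s<L).$$

This operator has an $N$-dimensional kernel and $NL$ positive singular values $s_i(\xi)$. The next two lemmas are proved in Appendix D.

**Lemma B.1 (Refinement).** *Let $L\ge2$ and $0<r\le1$. Let $S$ be a set of confined paths of diameter at most $r$, and fix $\bar\xi\in S$.*

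*(i) $S$ splits into at most $\exp(CrNL\log L)$ pieces, within each of which $|\mathcal D_{\bar\xi}(\xi-\xi')|_L\le r^{3/2}/4$.*

*(ii) Each piece splits further into at most $(9r^{-1/4})^{N+k}$ sets of diameter at most $r^{5/4}$, where $k=\#\{i:s_i(\bar\xi)\le r^{1/4}\}$.*

**Lemma B.2 (Small singular values).** *For every confined path and $0<\kappa\le1$,*

$$\sum_i\log^+(\kappa/s_i)\le\Gamma-\Lambda+\kappa NL+\tfrac N2\log(2/\kappa).$$

### B.2 Structure of the factorization dynamics

Assume the bounds of Proposition 4.4 and $\|W_0\|\le B$, and put $N=mn$. Define

$$P=U^\top U,\quad Q=V^\top V,\quad \mathsf E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\quad \mathsf G=\begin{pmatrix}UU^\top&0\\0&VV^\top\end{pmatrix}.$$

The matrix $|\mathsf E|=(\mathsf E^2)^{1/2}$ and its spectral projections $\chi_a=\mathbf 1(|\mathsf E|\ge a)$ are block diagonal. Set

$$\omega=\operatorname{Tr}(W^\top|\mathsf E|W)=\operatorname{Tr}(|\mathsf E|\mathsf G).$$

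The next three lemmas are proved in Appendix E.

**Lemma B.3 (Lyapunov function).** *The flow (3) exists for all time, with $\|W_t\|+\|E_t\|\le C$ and*

$$\|E_t\|_*=\|E_0\|_*-\int_0^t\omega_s\,ds.$$

*Moreover, $\|\dot P\|_*=\|\dot Q\|_*\le\omega$, $\ \|\dot W\|_F^2\le C\omega$, and $\|\chi_aW\|_F^2\le\omega/a$ for $a>0$.*

**Lemma B.4 (Small defect).** *If $\int_{t_0}^{t_0+L}\omega_t\,dt\le\eta n$ with $0<\eta\le1$, then $\Gamma-\Lambda\le C\eta^{1/4}NL$.*

**Lemma B.5 (Many unstable directions).** *There are $c_1,c_2>0$ such that, for $0<\varepsilon\le1/2$, the conditions $\mathcal R(W_t)\ge\mathcal R^\star+\varepsilon n$ and $\omega_t\le c_1\varepsilon^{10}n$ imply $\nu_t\ge c_2\varepsilon^4$.*

## C Proofs of the main results

### C.1 Proof of Proposition 4.1

Since $\Lambda\le\Gamma\le KNL$, we may assume that $t_0\le L$ and that $L$ exceeds any required constant. Set

$$r_0=L^{-1/5},\qquad r_{j+1}=r_j^{5/4},$$

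and let $j_\star\le C\log L$ be the first index with $r_{j_\star}\le e^{-4KL}$.

**Classes.** For a confined path, let $k_j=\#\{i:s_i\le r_j^{1/4}\}$. Classify paths by the integers $(\lfloor\Lambda\rfloor,k_0,\dots,k_{j_\star})$. There are at most $(KNL+1)^{j_\star+2}\le\exp(CN\log^2L)$ classes. Fix a class, and let $\Gamma,\Lambda,s_i$ refer to any one of its members. We bound the volume of the set of points $x_{t_0}$ in this class.

**Coarse cover.** Confinement gives $\int_0^{t_0+L}|\dot x|^2dt\le KN$. Hence $|\xi_s|\le C\sqrt{NL}$ and $\sum_s|\xi_{s+1}-\xi_s|^2\le KN$. For $b=\lceil L^{1/4}\rceil$, Cauchy–Schwarz gives

$$\sum_s|\xi_s-\xi_{b\lfloor s/b\rfloor}|^2\le b^2KN.$$

Round each of $\xi_0,\xi_b,\xi_{2b},\dots$ to a net of radius $L^{-1/4}\sqrt N$ and size at most $(CL)^N$. This splits the class into at most $\exp(CNL^{3/4}\log L)$ pieces of diameter at most $CL^{-1/4}\le r_0$.

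**Refinement.** Apply Lemma B.1 to every piece, successively at the scales $r_0,\dots,r_{j_\star-1}$. The count in part (ii) is $k_j$ whichever reference path is chosen, because we remain in one class. For large $L$,

$$\log(9r_j^{-1/4})=\log9+\log(r_j/r_{j+1})\le\tfrac65\log(r_j/r_{j+1}).$$

A singular value $s$ is counted in $k_j$ only if $r_j\ge s^4$, and then $r_{j+1}\ge s^5$. Its contributions telescope, so

$$\sum_{j<j_\star}k_j\log(9r_j^{-1/4})\le6\sum_{s_i\le r_0^{1/4}}\log(1/s_i).$$

Take $\kappa=r_0^{1/8}=L^{-1/40}$. For $s\le\kappa^2$ we have $\log(1/s)\le2\log(\kappa/s)$. By Lemma B.2, the right side is at most $12(\Gamma-\Lambda)+CNL^{39/40}$.

Finally, apply part (i) once more at the scale $r=r_{j_\star}$. Since $\sum_jr_j\le Cr_0$, the total number of pieces is at most

$$r^{-N}\exp\big(12(\Gamma-\Lambda)+CNL^{39/40}\big).\tag{8}$$

**Volume of a final piece.** Let $\Delta$ be the difference of two paths in a final piece. Let $\bar J$ be the Jacobian over the whole window of the last reference path. Since $\|A_s\|\le e^K$, part (i) gives

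$$|\Delta_L-\bar J\Delta_0|\le e^{KL}\sqrt L\;r^{3/2}\sqrt{NL}\le r\sqrt{NL}.$$

Also $|\Delta_0|,|\Delta_L|\le r\sqrt{NL}$. Therefore $\Delta_0^\top(I+\bar J^\top\bar J)\Delta_0\le5r^2NL$. The points $x_{t_0}$ of the piece lie in an ellipsoid of volume at most

$$(10\pi eL)^{N/2}r^N\det(I+\bar J^\top\bar J)^{-1/2}\le(10\pi eL)^{N/2}r^Ne^{1-\Lambda}.$$

Multiplying by (8), the class has volume at most $\exp\big(13(\Gamma-\Lambda)-\Gamma+CNL^{39/40}\big)$.

**Probability.** The map $x_0\mapsto x_{t_0}$ is injective, and its Jacobian determinant is at least $e^{-KNt_0}$ on confined trajectories. By (C), the class has probability at most

$$\exp\big(13(\Gamma-\Lambda)-\Gamma+DN+KNt_0+CNL^{39/40}\big).$$

This holds with $\Gamma,\Lambda$ taken from any member. Apply it to each class that contains a path violating (2), and sum over these classes. If the constant in (2) is large enough, the sum is at most $e^{-N\sqrt L}$. ∎

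### C.2 Proof of Proposition 4.2

By symmetry of the third derivative, (B) and (4),

$$\|\nabla^3f[v]\|_F^2=\mathbb E\big|\nabla^3f[g]\,v\big|^2\le C|v|^2.$$

Hence $\|\dot H_t\|_*\le C\sqrt N|\dot x_t|$, and $\int\|\dot H_t\|_*dt\le CN\ell$ over the window. In particular, $\sup_t\nu_t\le\Gamma/(NL)+C\ell$.

Let $\Pi_{t_0}$ project onto the positive eigenspace of $H_{t_0}$. By (5), $\operatorname{Tr}(H\dot\Pi)\ge0$. The quantity $\operatorname{Tr}(H_t)_+-\operatorname{Tr}(H_t\Pi_t)$ thus starts at zero and grows at rate at most $2\|\dot H_t\|_*$. By (6), $\Gamma-\Lambda\le CNL\ell$. Substituting in (2) proves the claim. ∎

### C.3 Proof of Proposition 4.3

Write $x=(\sqrt N y,z_1,z_2,z_3)$ with $z_j\in\mathbb R^k$. Fix a smooth nondecreasing function $\zeta$ equal to $0$ for $y\le20$ and to $1$ for $y\ge21$. For small $\delta>0$, set

$$f(x)=-\delta Ny+\tfrac12\sum_{j=1}^3\alpha_j(y)|z_j|^2,\qquad\alpha_j(y)=1+3\zeta(y)\cos(y+2\pi j/3).$$

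On $\Omega=\{\sum_j|z_j|^2\le4N\}$, the Hessian is bounded and $p(v)\le C|v|/\sqrt N$, with absolute constants. So (A) and (B) hold. With $\rho_j=|z_j|^2/N$,

$$\dot\rho_j=-2\alpha_j(y)\rho_j,\qquad\dot y=\delta-\tfrac12\sum_j\alpha_j'(y)\rho_j.$$

The second mean value theorem gives $\int_0^y\alpha_j\ge y-6$ for $y\ge0$.

Fix a small absolute constant $\theta\in(0,1)$. With probability tending to one, $|y_0|\le\theta/3$ and $\rho_j(0)\le1$. Consider the initial interval on which $|y_t-\delta t|\le\theta$. For $t\le19/\delta$ we have $\alpha_j=1$ and $\alpha_j'=0$. For later $t$,

$$\int_0^t\alpha_j(y_s)\,ds\ge t-6/\delta-C\theta t\ge t/2.$$

Thus $\rho_j(t)\le e^{-t}$ and $|y_t-y_0-\delta t|\le Ce^{-19/\delta}<\theta/3$. The interval is therefore all of $[0,\infty)$.

After $t_0=\lceil22/\delta\rceil$ we have $y_t\ge21$, so at each time some $\alpha_j(y_t)\le-1/2$. By interlacing, $\nu_t\ge k/(2N)\ge1/8$. The objective decreases by at most $CN$ before $t_0$, and by at most $Ca\delta N$ on $[t_0,(1+a)t_0]$. Taking $\delta$ small enough proves the claim. ∎

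### C.4 Proof of Proposition 4.4

**Verifying the assumptions.** Put $x=\sqrt n\,W$ and $f(x)=n\mathcal R(x/\sqrt n)$. The two gradient flows agree, as do the two Hessians. Let $\Omega$ correspond to $\{\|W\|\le C\}$, with $C$ from Lemma B.3. The negative Hessian is

$$H(X,Z)=\big(EZ-XQ-UZ^\top V,\;E^\top X-ZP-VX^\top U\big).\tag{9}$$

It is bounded on $\Omega$, and its derivative in a direction $G$ has operator norm at most $C\|G\|$. Thus $p(g)\le C\|g\|/\sqrt n$, with $g$ viewed as an $m\times n$ matrix. Since $\mathbb E\|g\|\le\sqrt m+\sqrt n$, (A) and (B) hold with $K=K(B)$. After enlarging $K$, every trajectory with $\|W_0\|\le B$ is confined for all time.

**Choosing a window.** For a large constant $C_0$, define

$$t_0=\lceil D+C_0\varepsilon^{-160}\rceil,\qquad L_j=\lceil C_0\varepsilon^{-4}\rceil t_j,\qquad t_{j+1}=t_j+L_j,\qquad w=\lceil C_0\varepsilon^{-16}\rceil.$$

Then $t_w\le(1+D)\exp(C\varepsilon^{-17})$ and $\sum_je^{-N\sqrt{L_j}}\le e^{-N}$. With the stated probability, $\|W_0\|\le B$ and (2) holds on all the windows $[t_j,t_{j+1}]$ with $j<w$.

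On this event, suppose that $\mathcal R(W_{t_w})>\mathcal R^\star+\varepsilon n$. The loss is nonincreasing, so the same holds at all earlier times. By Lemma B.3, $\int_0^\infty\omega\,dt\le\|E_0\|_*\le Cn$. Some window $j<w$ therefore has $\int\omega\,dt\le\eta n$ with $\eta=C/w$.

**Contradiction.** In that window, the times at which $\omega_t>c_1\varepsilon^{10}n$ have measure at most $\eta/(c_1\varepsilon^{10})\le L_j/2$. Lemma B.5 gives $\Gamma\ge c_2\varepsilon^4NL_j/2$. On the other hand, (2) and Lemma B.4 give

$$\frac{\Gamma}{NL_j}\le C\Big(\eta^{1/4}+\frac{D+t_j}{L_j}+L_j^{-1/40}\Big)\le CC_0^{-1/40}\varepsilon^4,$$

where $C$ does not depend on $C_0$. For large $C_0$ these bounds are incompatible. Hence the desired bound holds at $t_w$, and by monotonicity at all later times. ∎

### C.5 Proof of Proposition 5.1

On the operator-norm ball of radius $C+1$, the map $\nabla\mathcal R$ is bounded and Lipschitz in operator norm, and $\mathcal R$ is $Cn$-Lipschitz. As long as the iterates stay in this ball, the error $a_k=\|W^{(k)}-W_{kh}\|$ satisfies $a_{k+1}\le(1+Ch)a_k+Ch^2$. Thus $a_k\le Che^{CT}$ for $k\le\lceil T/h\rceil$. For large $C'$ this keeps the iterates in the ball and changes the loss by at most $\varepsilon n$. ∎

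## D Proofs of the covering lemmas

### D.1 Proof of Lemma B.1

Shift time so that $t_0=0$. Let $\Delta_u=x_u-\bar x_u$ for a trajectory in $S$, and use bars for quantities along the reference trajectory. Since $\Omega$ is convex, $|\Delta_u|\le e^K|\Delta_s|$ for $u\in[s,s+1]$. Taylor's formula gives

$$\dot\Delta_u=\bar H_u\Delta_u+\varrho_u,\qquad|\langle\varrho_u,v\rangle|\le\tfrac12|\Delta_u|^2p(v).$$

Consequently $(\mathcal D_{\bar\xi}\Delta)_s=\int_s^{s+1}\bar J_{u,s+1}\varrho_u\,du$.

Define the seminorms $q_s(v)=\sup_{u\in[s,s+1]}p(\bar J_{u,s+1}^\top v)$. They depend only on the reference, and

$$\mathbb Eq_s(g)\le\mathbb Ep(g)+\int_s^{s+1}\mathbb E\,p\big(\partial_u\bar J_{u,s+1}^\top g\big)\,du\le K+K^2e^K.$$

For every $\xi\in S$ and all vectors $g_0,\dots,g_{L-1}$,

$$\sum_s\big\langle(\mathcal D_{\bar\xi}(\xi-\bar\xi))_s,g_s\big\rangle\le Cr^2NL\max_sq_s(g_s).$$

By (4), the set $\mathcal D_{\bar\xi}(S-\bar\xi)$ has Gaussian width at most $Cr^2NL\sqrt{\log L}$. Sudakov's inequality at Euclidean radius $r^{3/2}\sqrt{NL}/8$ proves (i).

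For (ii), let $F$ be spanned by the kernel of $\mathcal D_{\bar\xi}$ and the right singular vectors with $s_i\le r^{1/4}$. Then $\dim F=N+k$. Within a piece, the component of $\xi-\xi'$ orthogonal to $F$ has norm at most $r^{5/4}/4$. The components in $F$ lie in a ball of radius $r$, which is covered by $(1+8r^{-1/4})^{N+k}$ balls of radius $r^{5/4}/4$. The resulting sets have diameter at most $r^{5/4}$. ∎

### D.2 Proof of Lemma B.2

Write $\mathcal D=\mathcal D_\xi$. We have

$$2\sum_i\log^+(\kappa/s_i)\le\log\det(\mathcal D\mathcal D^\top+\kappa^2I)-\log\det(\mathcal D\mathcal D^\top).\tag{10}$$

**The second determinant.** Row operations of determinant one transform $\mathcal D$ into $[-\mathbf J,\ I]$, where $\mathbf J$ stacks the matrices $J_{t_0,t_0+s}$ for $1\le s\le L$. Hence

$$\det(\mathcal D\mathcal D^\top)=\det(I+\mathbf J^\top\mathbf J)\ge e^{2\Lambda}.$$

**The first determinant.** The matrix $\mathcal D\mathcal D^\top+\kappa^2I$ is block tridiagonal. Its successive Schur complements $R_s$ obey the Riccati recursion familiar from Kalman filtering:

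$$S_0=I,\qquad R_s=(1+\kappa^2)I+A_sS_sA_s^\top,\qquad S_{s+1}=I-R_s^{-1}.$$

Here $0\preceq S_s\preceq I$, and

$$R_s(S_{s+1}+\kappa I)=(1+\kappa)R_s-I\preceq(1+2\kappa)(A_sS_sA_s^\top+\kappa I).$$

Write $A_s=OF$, where $F$ is obtained from $(A_s^\top A_s)^{1/2}$ by raising all eigenvalues below one to one. Then $\|O\|\le1$ and $F\succeq I$, so

$$\det(A_sS_sA_s^\top+\kappa I)\le\det(FS_sF+\kappa I)\le(\det F)^2\det(S_s+\kappa I).$$

Now $\log\det F=\sum_i\log^+\sigma_i(A_s)$. By (6) on unit windows, these quantities sum over $s$ to at most $\Gamma$. Taking logarithms and telescoping,

$$\sum_s\log\det R_s\le2\Gamma+2\kappa NL+N\log(2/\kappa).$$

Substituting both bounds in (10) proves the lemma. ∎

## E Proofs of the factorization lemmas

### E.1 Proof of Lemma B.3

Equation (3) gives

$$\dot W=\mathsf EW,\qquad\dot{\mathsf E}=-(\mathsf E\mathsf G+\mathsf G\mathsf E),\qquad\dot P=\dot Q=W^\top\mathsf EW.$$

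For smooth $\psi$, therefore,

$$\tfrac d{dt}\operatorname{Tr}\psi(\mathsf E)=-2\operatorname{Tr}\big(\psi'(\mathsf E)\mathsf E\,\mathsf G\big).$$

Taking $\psi(\lambda)=\lambda^{2k}$ and $k\to\infty$ shows that $\|E_t\|\le\|E_0\|$. The difference $P-Q$ is conserved, as is well known (Arora et al., 2018; Du et al., 2018). With $M=UV^\top=Y-E$,

$$\|U\|^4=\|MM^\top+U(P-Q)U^\top\|\le C+C\|U\|^2.$$

This bounds $U$. The same argument bounds $V$, and global existence follows.

Next take $\psi(\lambda)=\sqrt{\lambda^2+a}$, integrate in time, and let $a\downarrow0$. Since $\operatorname{Tr}|\mathsf E|=2\|E\|_*$, dominated convergence gives the identity for $\|E_t\|_*$. The remaining estimates follow from $\mathsf E=\mathsf E_+-(-\mathsf E)_+$, from $\mathsf E^2\preceq\|E\|\,|\mathsf E|$, and from $a\chi_a\preceq|\mathsf E|$. ∎

### E.2 Splitting the Hessian

We let $m\times m$ matrices act on $\mathbb R^{m\times n}$ by left multiplication. This multiplies their nuclear and squared Frobenius norms by $n$. Split (9) as $H=H^0-\mathcal C$, where

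$$H^0(X,Z)=(EZ-XQ,\;E^\top X-ZP),\qquad\mathcal C(X,Z)=(UZ^\top V,\;VX^\top U).$$

Both operators are symmetric. We have $H^0\preceq\mathsf E$. We also have $H\preceq\mathsf E$, since the quadratic form of $\mathsf E-H$ is $\|XV^\top+UZ^\top\|_F^2$.

Fix $0<\delta\le1$, write $\chi=\chi_\delta$, and put $H^1=H^0-\chi^\perp\mathcal C\chi^\perp$. A map $Z\mapsto A'Z^\top A''$ has Frobenius norm $\|A'\|_F\|A''\|_F$. Lemma B.3 therefore gives

$$\|H-H^1\|_F^2\le4\|\chi\mathcal C\|_F^2\le Cn\|\chi W\|_F^2\le Cn\omega/\delta.\tag{11}$$

Fix a smooth function $\varphi_1$ with $\varphi_1=0$ on $(-\infty,1]$, $0\le\varphi_1'\le1$, and $\varphi_1'=1$ on $[2,\infty)$. Let $\varphi(\lambda)=\delta\varphi_1(\lambda/\delta)$.

Both $H^0$ and $H^1$ commute with $\chi$, and they agree on its range. On the range of $\chi^\perp$, the operator $H^1$ is the compression of $H$, so both are at most $\delta$ there. Hence

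$$\Phi:=\varphi(H^0)=\varphi(H^1).\tag{12}$$

The first expression shows that $\Phi$ is smooth in time. We never differentiate $\chi$ or $H^1$.

### E.3 Proof of Lemma B.4

**The operator $\Phi$ changes mainly by rotation.** In an eigenbasis of $\mathsf E$, with eigenvalues $\lambda_a$, the entries of $\dot{\mathsf E}$ are $-(\lambda_a+\lambda_b)\mathsf G_{ab}$. Divide the pairs $(a,b)$ into three types.

1. *Both $|\lambda_a|$ and $|\lambda_b|$ are below $\delta$.* This part is supported on the range of $\chi^\perp$, where $H^0\preceq\delta I$. It is annihilated by $\mathrm D\varphi(H^0)$.

2. *One is at least $\delta$ and the other is below $\delta/2$.* This part equals $[\Theta,\mathsf E]$, where $\Theta$ is the skew-symmetric matrix with entries
$$\Theta_{ab}=\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\,\mathsf G_{ab}$$
on these pairs, and zero elsewhere. The ratio is at most $3$ in absolute value, so $\|\Theta\|_F^2\le18\|\chi\mathsf G\|_F^2\le C\omega/\delta$. Conjugation by $\operatorname{diag}(I,-I)$ negates $\mathsf E$ and fixes $\mathsf G$, and hence fixes $\Theta$. Thus $\Theta$ is block diagonal, which gives $[\Theta,\mathsf E]=[\Theta,H^0]$ as operators.

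3. *The remaining pairs.* With $\chi'=\chi_{\delta/2}$, this part is $\chi'\dot{\mathsf E}\chi'-(\chi'-\chi)\dot{\mathsf E}(\chi'-\chi)$. Its nuclear norm is at most $C\operatorname{Tr}(\chi'\mathsf G)\le C\omega/\delta$.

The contribution of $\dot P$ and $\dot Q$ to $\dot H^0$ has nuclear norm at most $m\omega$, by Lemma B.3. The constant in (7) is at most $C/\delta$. Since $\mathrm D\varphi(H^0)$ maps $[\Theta,H^0]$ to $[\Theta,\Phi]$, we obtain

$$\dot\Phi=[\Theta,\Phi]+R,\qquad\|R\|_*\le Cn\omega/\delta^2.\tag{13}$$

**A subspace follows the rotation.** Let $\theta=\varphi(3\delta)$, and let $\Pi_{t_0}$ be the spectral projection of $\Phi_{t_0}$ on $(\theta,\infty)$. Carry it by the flow, and define

$$\beta_t=\operatorname{Tr}(\Phi_t-\theta I)_+-\operatorname{Tr}\big((\Phi_t-\theta I)\Pi_t\big),\qquad\beta_{t_0}=0.$$

This function is locally Lipschitz. Rotation preserves eigenvalues, so by (13) its first term grows at rate at most $\|R\|_*$.

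Put $z=\|[\Phi,\Pi]\|_F$. In an eigenbasis of $H^1$, with eigenvalues $\mu_i$, (12) and $0\le\varphi'\le1$ give

$$\langle[\Phi,\Pi],[H^1,\Pi]\rangle=\sum_{i,j}\big(\varphi(\mu_i)-\varphi(\mu_j)\big)(\mu_i-\mu_j)\Pi_{ij}^2\ge z^2.$$

By (5) and (13),

$$\tfrac d{dt}\operatorname{Tr}(\Phi\Pi)\ge z^2-z\big(\|H-H^1\|_F+\sqrt n\|\Theta\|_F\big)-\|R\|_*.$$

Minimizing over $z$ and using (11), the right side is at least $-Cn\omega/\delta^2$. Since $\operatorname{Tr}\Pi$ is constant, it follows that $\beta_t\le CN\eta/\delta^2$ throughout the window.

**Returning to $H$.** In the same eigenbasis,

$$\beta_t=\sum_i|\varphi(\mu_i)-\theta|\,\big|\Pi_{ii}-\mathbf 1(\mu_i>3\delta)\big|.$$

For $|\mu|\le C$ we have $|\mu-3\delta|\le(C/\delta)|\varphi(\mu)-\theta|$. Therefore

$$\operatorname{Tr}(H^1\Pi)\ge\operatorname{Tr}(H^1-3\delta I)_+-C\beta_t/\delta\ge\operatorname{Tr}(H^1)_+-3\delta N-CN\eta/\delta^3.$$

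Replacing $H^1$ by $H$ on both sides costs at most

$$2\|H-H^1\|_*\le2\sqrt N\|H-H^1\|_F\le\delta N+Cn\omega/\delta^2.$$

Integrating and using (6) gives $\Gamma-\Lambda\le NL(4\delta+C\eta/\delta^3)$. Take $\delta=\eta^{1/4}$. ∎

### E.4 Proof of Lemma B.5

As in Baldi and Hornik (1989), instability comes from pairing a strong direction of the residual with a weak direction of the product $M=UV^\top$. We count such pairs at an approximate critical point.

**Many singular values are out of order.** For a positive semidefinite matrix $A$, let $S_n(A)$ be the sum of its $n$ largest eigenvalues, padded with zeros. This function is $\sqrt n$-Lipschitz in Frobenius norm.

Put $F=\binom ME$. Since $E^\top M=\dot VV^\top$ and $EM^\top=\dot UU^\top$,

$$\|Y^\top Y-F^\top F\|_F+\|FF^\top-\operatorname{diag}(MM^\top,EE^\top)\|_F\le C\|\dot W\|_F.$$

We have $S_n(F^\top F)=S_n(FF^\top)$. As $M$ has rank at most $n$,

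$$S_n\big(\operatorname{diag}(MM^\top,EE^\top)\big)=\|M\|_F^2+\sum_{i=1}^nb_i,\qquad b_i=\big(\sigma_i(E)^2-\sigma_{n+1-i}(M)^2\big)_+.$$

Moreover, $2(\mathcal R-\mathcal R^\star)=S_n(Y^\top Y)-\|M\|_F^2-2\langle\dot U,U\rangle$. Combining these facts,

$$2\varepsilon n\le\sum_{i=1}^nb_i+C\sqrt n\|\dot W\|_F.$$

For small $c_1$, Lemma B.3 yields $\sum_ib_i\ge\varepsilon n$. The $b_i$ are nonincreasing and bounded by $C$, so $b_k\ge\varepsilon/2$ for some integer $k\ge c\varepsilon n$. Thus

$$\sigma_k(E)\ge\sigma_{n+1-k}(M)+c\varepsilon.\tag{14}$$

**Each pair gives an unstable direction.** Let $(u_i,v_i)$, for $i\le k$, be orthonormal singular vector pairs of $E$. The subspaces $\{(u_ia^\top,v_ib^\top):a,b\in\mathbb R^n\}$ are mutually orthogonal and invariant under $H^0$. On the $i$-th subspace, $H^0$ has matrix

$$\begin{pmatrix}-Q&sI\\sI&-P\end{pmatrix},\qquad s=\sigma_i(E).$$

Let $0<\gamma\le1$. Subtract $\gamma I$ and apply the congruence by $\operatorname{diag}((Q+\gamma I)^{-1/2},(P+\gamma I)^{-1/2})$. This shows that the number of eigenvalues above $\gamma$ equals the number of singular values of $(P+\gamma I)^{1/2}(Q+\gamma I)^{1/2}$ below $s$.

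The latter matrix is within $C\sqrt\gamma$ of $P^{1/2}Q^{1/2}$ in operator norm, and the singular values of $P^{1/2}Q^{1/2}$ are $\sigma_1(M),\dots,\sigma_n(M)$. By (14), if $\gamma=c\varepsilon^2$ with $c$ small, each subspace contributes at least $k$ eigenvalues above $\gamma$.

Take $\delta=\gamma/4$ in Section E.2. Since $\lambda-2\delta\le\varphi(\lambda)\le\lambda_+$, (11) and (12) give

$$\operatorname{Tr}H_+\ge\operatorname{Tr}\Phi-\sqrt N\|H-H^1\|_F\ge\frac{k^2\gamma}2-\frac{CN}{\varepsilon}\sqrt{\frac\omega n}\ge\big(c-C\sqrt{c_1}\big)\varepsilon^4N.$$

Choosing $c_1$ small enough completes the proof. ∎
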